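# Sharp Bounds on the Hard Exponents of a Class of Non Linear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex quadratic function times the $p$-th power of an affine function is minimized over a polyhedron on which the affine function is positive, bounded and nonconstant. The exponent varies while all the other data stay fixed. If $N(p)$ is the number of local minimum points and $\Lambda$ is the logarithm of the ratio between the extreme values of the affine function, then

$$\int_{\mathbb R}\frac{N(p)-1}{|p(p+1)|}\,dp<\Lambda .$$

The inequality is sharp, and the functions $N$ that can occur are completely described, up to finitely many exponents. The same measure bounds the set of exponents at which global minimization is expensive. For rational data, the problem can be solved exactly for some exponent within $\sigma$ of a fixed rational $p_0$ in time $\sigma^{-1/2}$ times a polynomial in the input length. For $p_0\ne0,-1$ the power $1/2$ is optimal under the Strong Exponential Time Hypothesis.

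**Key Words.** Multiplicative programming, generalized convexity, local minima, optimal level solutions, lower bounds.

**AMS - 2020 Math. Subj. Class.** 90C26, 90C31, 90C60.

## 1. Introduction

We study, as a function of the real exponent $p$, the problem

$$(1)\qquad \begin{cases}\min f_p(x)=h(x)\,\ell(x)^p\\ x\in X=\{x\in\mathbb R^n: Ax\ge b\}\end{cases}$$

where $h(x)=\frac12x^TQx+q^Tx+q_0$, the matrix $Q$ is positive definite, and $\ell(x)=d^Tx+d_0$. An *instance* is a triple $(h,\ell,X)$, so it does not include $p$. The values of $\ell$ on $X$ are the *levels*. Throughout the paper they are assumed to form an interval $[\xi_{min},\xi_{max}]$ with $0<\xi_{min}<\xi_{max}<\infty$. We set

$$\Lambda=\ln\frac{\xi_{max}}{\xi_{min}},\qquad \kappa(p)=|p(p+1)|,\qquad d\mu(p)=\frac{dp}{\kappa(p)} .$$

Cambini and Sodini [4] proved that $f_p$ is strictly pseudoconvex on $X$ for $p=0$ and $p=-1$. For the other exponents they obtained this property on convex subsets where $p(p+1)h\le0$. They also gave a finite algorithm which follows the pieces of a parametric quadratic program.

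Parametric quadratic programs can have exponentially many pieces [8]. Moreover, minimizing a product of two linear functions is NP-hard [12], as is quadratic programming with one negative eigenvalue [5,14]. The approximation schemes for products of linear functions and for low-rank objectives [6,13] are polynomial in the inverse of the accuracy, so they do not give exact solutions in polynomial time. The closest work known to us is the smoothed analysis of Kelner and Nikolova [10], which treats low-rank quasiconcave functions under a random perturbation of their subspace. The function $f_p$ is in general neither quasiconcave nor of low rank, and here only the exponent is changed.

We determine how large the set of bad exponents of a single instance can be. In Section 2 we prove the inequality of the abstract and describe all the possible functions $N$. This is a quantitative form of the pseudoconvexity theorem of [4], whose two special exponents are the poles of $\mu$.

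In Section 3 some localization conditions for nearly optimal levels are established. In Section 4 they lead to an exact algorithm. For every $0<\delta\le1$, outside a set of exponents of $\mu$-measure at most $\delta$, it solves $O(K(1+\sqrt{\Lambda/\delta}))$ subproblems. Here $K$ is the number of bisections needed to separate the pieces. Both $K$ and $\Lambda$ are polynomially bounded for rational data.

In Section 5 we give two matching lower bounds. The first is unconditional and concerns the number of subproblems. The second concerns all algorithms and assumes the Strong Exponential Time Hypothesis (SETH).

## 2. The number of local minima

For a level $\xi$, let $x(\xi)$ be the minimum point of $h$ on $X\cap\{\ell=\xi\}$. This is the *optimal level solution* of [4]. Put

$$V(\xi)=h(x(\xi)),\qquad z_p(\xi)=V(\xi)\,\xi^p .$$

We use the following standard facts of parametric quadratic programming (see [4, Section 3]). The map $x(\xi)$ is continuous and piecewise affine, with finitely many maximal intervals of affinity, called *segments*. The function $V$ is strictly convex, and on each segment it is a quadratic polynomial with $V''>0$. None of these objects depends on $p$. The *width* of an interval of levels $[\xi',\xi'']$ is $\ln(\xi''/\xi')$.

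**Definition 2.1** Wherever $V$ is differentiable and nonzero, let

$$E(\xi)=-\frac{\xi V'(\xi)}{V(\xi)} .$$

Cut the range of levels at the endpoints of the segments, at the zeros of $V$ and at the isolated zeros of $E'$. We denote by $\mathcal I$ the finite family of the resulting open intervals on which $VE'>0$.

**Lemma 2.1** The following properties hold:

i) for all but finitely many $p$, the function $z_p$ has exactly $N(p)-1$ interior local maximum points, and these are the solutions of $E(\xi)=p$ in the intervals of $\mathcal I$;

ii) on each interval of $\mathcal I$ we have $0<\xi VE'<VE(E+1)$.

*Proof* i) A local minimum point of (1) minimizes the convex function $h$ on its own level, so it has the form $x(\xi)$. The map $x(\cdot)$ is continuous and $f_p(x)\ge z_p(\ell(x))$. Hence $x(\xi)$ is a local minimum point of (1) if and only if $\xi$ is one of $z_p$.

Let $p\ne-2$. On each segment $\xi^{1-p}z_p'=pV+\xi V'$ is a polynomial of degree two, so $z_p$ consists of finitely many strictly monotone arcs. Its local minima, endpoints included, therefore alternate with its interior local maxima and outnumber them by one.

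At an interior local maximum the left derivative of $z_p$ is nonnegative and the right derivative is nonpositive. Since $V$ is convex, both vanish. Moreover $V\ne0$ there, because $V=V'=0$ would give a strict minimum. Thus $E=p$ at that point. After finitely many further exponents are excluded, no solution of $E=p$ is a cut point or a zero of $E'$. Now

$$(2.1)\qquad z_p'=\xi^{p-1}V\,(p-E)$$

shows that such a solution is a local maximum exactly when $VE'>0$.

ii) Differentiation gives $\xi VE'=VE(E+1)-\xi^2V''$, and $V''>0$. ♦

**Theorem 2.1** For every instance,

$$\int_{\mathbb R}\bigl(N(p)-1\bigr)\,d\mu(p)<\Lambda .$$

In particular, for every $\delta>0$ we have $N(p)\le1+\Lambda/\delta$ outside a set of $\mu$-measure at most $\delta$.

*Proof* By Lemma 2.1 i) the integral equals $\sum_{I\in\mathcal I}\mu(E(I))$. By Lemma 2.1 ii),

$$\mu(E(I))=\int_I\frac{|E'|}{|E(E+1)|}\,d\xi<\int_I\frac{d\xi}{\xi}.$$

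The intervals are disjoint and $\Lambda>0$, which gives the inequality. The last assertion is Markov's inequality. ♦

The bound involves neither the dimension nor the number of constraints. We now show that it is almost the only restriction on $N$. In the next theorem and its proof, functions or sets which differ at finitely many exponents are identified. By Lemma 2.1, $N$ is then a step function with finitely many jumps.

**Theorem 2.2** Let $k:\mathbb R\to\{0,1,2,\dots\}$ be a nonzero step function with finitely many jumps, and let $\Lambda_0>0$. There is an instance with $\Lambda\le\Lambda_0$ and $N=1+k$ if and only if $\int k\,d\mu<\Lambda_0$ and at least one of the following conditions holds:

i) $k$ has bounded support and vanishes on $(-1,0)$;

ii) $k(p)\le1$ for large $|p|$, and each of the sets $\{p>0:k(p)>0\}$ and $\{p<-1:k(p)>0\}$ is empty or a halfline.

When an instance exists, there is one with $n=2$.

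*Proof* *Necessity.* The integral condition is Theorem 2.1. By Lemma 2.1 ii), on an interval $I\in\mathcal I$ either $V<0$ and $E(I)\subset(-1,0)$, or $V>0$ and $E(I)$ misses $[-1,0]$. If $V>0$ at all levels, then $E$ is bounded and i) holds.

Suppose instead that $V(\hat\xi)\le0$ for some $\hat\xi$. Let $E(\xi)=p>0$ at a point of an interval of $\mathcal I$. Then $V(\xi)>0>V'(\xi)$, so $\hat\xi>\xi$ by convexity. For every $p'>p$, formula (2.1) shows that $z_{p'}$ is positive and increasing at $\xi$, while $z_{p'}(\hat\xi)\le0$. Hence $z_{p'}$ has an interior local maximum. This proves that $\{p>0:k(p)>0\}$ is empty or a halfline.

Furthermore, $E(I)$ can be unbounded above only if $V>0$ on $I$ and $V$ vanishes at the right endpoint of $I$. By convexity there is at most one such interval. The argument for $p<-1$ is the same with left and right exchanged, so ii) holds.

*Sufficiency.* Since its integral is finite, $k$ vanishes near $0$ and $-1$. The components of the sets $\{k\ge j\}$, $j\ge1$, are finitely many intervals $(a_i,b_i)$ whose indicator functions add up to $k$. We use the variables $(\xi,y)$, with

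$$\ell=\xi,\qquad h=y+\tau(\xi^2+y^2),$$

and let $X$ be the region above a convex polygonal line having one edge for each interval. We first build this line for $\tau=0$, when $V=y$ along it.

Through a point with $y\ne0$ there is a unique line on which $E$ takes, at that point, a prescribed value different from $0$ and $-1$. Write it as $y=\beta(\xi-\omega)$, where $\beta,\omega\ne0$. Along it

$$(2.2)\qquad \rho:=\frac{E}{E+1}=\frac{\xi V'}{\xi V'-V}=\frac{\xi}{\omega}.$$

Thus, as $\xi$ grows, $E$ decreases towards $-1$ if it starts in $(-1,0)$, and increases towards $-1$ if it starts below $-1$. If it starts above $0$, it increases to $+\infty$, reappears at $-\infty$ as $y$ changes sign, and then increases towards $-1$. Since $|d\ln|\rho|/dE|=1/\kappa(E)$, the width of an edge equals the $\mu$-measure of the values swept by $E$.

The slope is $-Ey/\xi$. It therefore increases at a vertex if $y>0$ and $E$ jumps down, or if $y<0$ and $E$ jumps up.

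In case i), start at $(1,1)$ and order the intervals by nonincreasing $a_i$. On the $i$-th edge let $E$ run from $a_i$ to $b_i$.

In case ii), fix a large $R>1$ and use the following three groups of edges, any of which may be empty. Start at $(1,1)$ if the first group is present, and at $(1,-1)$ otherwise.

a) Take the intervals in $(0,\infty)$ by nonincreasing $a_i$, with the halfline last, and sweep them upwards. Prolong the last edge through $y=0$ until $E=-R$.

b) Take the intervals in $(-1,0)$ by nondecreasing $b_i$ and sweep them downwards. Here $y<0$.

c) For the halfline $(-\infty,b_i)$, start with $E=R$ and continue through $y=0$ until $E=b_i$. Then take the other intervals below $-1$ by nonincreasing $a_i$ and sweep them upwards.

In both cases the slope strictly increases at each vertex, and no vertex has $y=0$. The total width is at most $\int k\,d\mu+\mu\{|p|>R\}$, which is less than $\Lambda_0$ for large $R$.

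Now repeat the construction with a small $\tau>0$. Let $V$ be the restriction of $h$ to the edge, and prescribe the same initial and final values of $E$. An initial value $e$ at the vertex $(\xi,y)$ determines the slope

$$\beta=-\frac{e\,h(\xi,y)/\xi+2\tau\xi}{1+2\tau y}.$$

At $\tau=0$, the denominator $\xi V'-V$ in (2.2) and the derivative $\rho'$ are nonzero constants on each edge. By the implicit function theorem, applied edge by edge, the vertices and slopes exist for small $\tau$ and depend continuously on it.

Hence, for small $\tau$, the slopes still increase strictly, the width is less than $\Lambda_0$, and $\rho'$ keeps its sign on each edge. Also $1+2\tau y>0$ on $X$, so the optimal level solutions form the polygonal line. The function $V$ keeps its sign at the vertices and vanishes only where $\rho=1$.

By (2.1), each edge thus contains one local maximum of $z_p$ if $p\in(a_i,b_i)$, and none otherwise. Indeed $VE'<0$ on the two extra portions in a) and c). The inner vertices are not local maxima, because $V'$ jumps up there. Therefore $N=1+k$. ♦

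**Remark 2.1** Take for $k$ a multiple of the indicator function of a short interval around any $p\ne0,-1$. The construction gives arbitrarily many local minima on an arbitrarily narrow range of levels, with $p(p+1)h>0$ at all optimal level solutions. So the sign conditions in Theorem 2.3 of [4] cannot be dropped for any such $p$.

**Example n. 1** Since $\mu([1,2])=\ln(4/3)$, an instance with eleven local minima for almost every $p\in[1,2]$ must have

$$\xi_{max}/\xi_{min}>(4/3)^{10}\approx17.76 .$$

Theorem 2.2 gives such instances with ratios arbitrarily close to this value. As $\tau\to0$ their vertices tend to $((4/3)^i,(2/3)^i)$, $i=0,\dots,10$.

## 3. Some localization conditions

If $\min_Xh=0$, the minimum point of $h$ solves (1) for every $p$. In Sections 3 and 4 we leave this case aside and denote by $\varepsilon$ the sign of $\min_X h$. On $S=[\ln\xi_{min},\ln\xi_{max}]$ define

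$$F_p(s)=\begin{cases}\varepsilon\ln\bigl(\varepsilon V(e^s)\bigr)+\varepsilon ps&\text{if }\varepsilon V(e^s)>0,\\ +\infty&\text{otherwise.}\end{cases}$$

The optimal value of (1) has sign $\varepsilon$, and $u\mapsto\varepsilon\ln(\varepsilon u)$ is increasing. Hence the minimum points of $F_p$ are the logarithms of the optimal levels. We identify an interval of levels with its image in $S$.

**Definition 3.1** A point $s$ is a *$\gamma$-minimizer* of $F_p$ if $F_p(s)\le\min_SF_p+\gamma$. A value $v\in(-\infty,+\infty]$ is an *$\eta$-estimate* for a closed interval $I$ if $\min_IF_p\le v\le\min_IF_p+\eta$.

The first lemma obtains an estimate from a single problem of type (1) with exponent $-1$, which is pseudoconvex by [4]. Its proof follows that of Hoeffding's lemma.

**Lemma 3.1** Let $I=[\xi',\xi'']$ have width at most $w$. Let $t$ be the affine function which agrees with $\xi^{-p}$ at $\xi'$ and $\xi''$, and let $\xi_I$ minimize $V/t$ on $I$. Then $F_p(\ln\xi_I)$ is a $\kappa(p)w^2/8$-estimate for $I$.

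*Proof* Given $\xi\in I$, let $Z$ be the random variable with values in $\{\ln\xi',\ln\xi''\}$ such that $\mathbb Ee^Z=\xi$. Then $t(\xi)=\mathbb Ee^{-pZ}$. Put $C(\lambda)=\ln\mathbb Ee^{\lambda Z}$. The error formula for linear interpolation of $C$ at $0$ and $1$ gives, for some $\zeta$,

$$\psi(\xi):=\ln\bigl(t(\xi)\xi^p\bigr)=C(-p)+pC(1)=\tfrac12\,p(p+1)\,C''(\zeta).$$

Here $C''(\zeta)$ is the variance of a random variable with range at most $w$, so it lies in $[0,w^2/4]$. Thus the oscillation of $\psi$ on $I$ is at most $\kappa(p)w^2/8$.

If $F_p=+\infty$ on $I$ there is nothing to prove. Otherwise $\varepsilon V(\xi_I)>0$. Where it is finite, $F_p$ equals $\varepsilon\ln(\varepsilon V/t)+\varepsilon\psi$, and $\xi_I$ minimizes the first term. ♦

For each $p$ fix a minimum point $s(p)$ of $F_p$. For $r>0$ put $\Delta(p,r)=|s(p-r)-s(p+r)|$.

**Lemma 3.2** The following properties hold:

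i) if $s$ is a $\gamma$-minimizer of $F_p$ and $s'$ minimizes $F_{p'}$, then $\varepsilon(p-p')(s-s')\le\gamma$;

ii) the set of $\gamma$-minimizers of $F_p$ has diameter at most $\Delta(p,r)+2\gamma/r$;

iii) there is a monotone function $c:S\to[-\infty,+\infty]$ such that, for all $p$ and $r$,

$$\Delta(p,r)\le\int_S\mathbf 1\{|p-c(u)|\le r\}\,du .$$

*Proof* i) Add the inequalities $F_p(s)\le F_p(s')+\gamma$ and $F_{p'}(s')\le F_{p'}(s)$.

ii) By i), a $\gamma$-minimizer lies between $s(p+\varepsilon r)-\gamma/r$ and $s(p-\varepsilon r)+\gamma/r$.

iii) By i) with $\gamma=0$, the function $\varepsilon s(p)$ is nonincreasing. Let $c(u)=\sup\{p:\varepsilon s(p)>\varepsilon u\}$. If $u$ lies strictly between $s(p-r)$ and $s(p+r)$, then $|p-c(u)|\le r$. ♦

**Lemma 3.3** If $0<\theta\le1/4$, then $\int\Delta(p,\theta\kappa(p))\,d\mu(p)\le20\,\theta\Lambda$.

*Proof* By Lemma 3.2 iii) and Fubini's theorem, it is enough to prove that $\mu\{|\varphi|\le\theta\}\le20\theta$ for every real $c$, where $\varphi(p)=(p-c)/(p(p+1))$.

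The exponents with $|2p+1|>1/(2\theta)$ have total measure $2\ln\frac{1+2\theta}{1-2\theta}\le12\theta$. At the remaining exponents with $|\varphi|\le\theta$ we have

$$|\varphi'(p)|=\frac{|1-(2p+1)\varphi(p)|}{\kappa(p)}\ge\frac1{2\kappa(p)} .$$

Since $\varphi$ takes each value at most twice, their measure is at most $2\int_{|\varphi|\le\theta}|\varphi'|\,dp\le8\theta$. ♦

## 4. A bisection algorithm for problem (1)

The algorithm below is a branch and bound method with second order bounds. Such bounds are known to leave few cells near a nondegenerate minimum [7], and a random coefficient is known to isolate the optimum of a discrete problem [2]. Our analysis combines these two ideas and requires no nondegeneracy of the instance.

Call an integer $K\ge4$ a *depth* of the instance if every segment has width at least $2^{1-K}\Lambda$. Call an interval *short* if its width is at most $2^{1-K}\Lambda$. A short interval is covered by at most two segments. As in [4], $z_p$ is minimized on it by comparing its endpoints, the breakpoint, and the isolated roots of $pV+\xi V'$.

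Choose a number $w_0$ and put $w_j=2^{-j}w_0$. Divide the range of levels into $2^K$ intervals with widths between $w_K/2$ and $w_K$. For example, one may take $w_0=\Lambda$ and equal widths. Necessarily $\Lambda\le w_0\le2\Lambda$, so these intervals are short. Grouping them in consecutive blocks of $2^{K-j}$ gives the *cells of generation $j$*, whose widths lie between $w_j/2$ and $w_j$.

**Algorithm**

1) Declare the cell of generation $0$ active.

2) For $j=0,\dots,K-1$, put $\eta_j=\kappa(p)w_j^2/4$ and compute an $\eta_j$-estimate for every active cell of generation $j$. Keep the cells whose estimate exceeds the least one by at most $\eta_j$, and declare their two halves active.

3) Minimize $z_p$ on each active cell of generation $K$, and return $x(\xi)$ for the best level found.

Let $T(p)$ be the total number of active cells. Each of them costs one subproblem, which is either the pseudoconvex problem of Lemma 3.1 or a problem on a short interval.

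**Theorem 4.1** Consider an instance of depth $K$. For every $p$ the algorithm returns a global minimum point. For every $0<\delta\le1$,

$$T(p)\le100\,K\Bigl(1+\sqrt{\Lambda/\delta}\Bigr)$$

outside a set of exponents of $\mu$-measure at most $\delta$.

*Proof* Let $F^*=\min_SF_p$. Every estimate is at least $F^*$, and a cell containing an optimal level has an estimate of at most $F^*+\eta_j$. Such a cell is therefore always kept, which proves correctness.

It also follows that each of the $n_j$ cells kept in generation $j$ contains a $2\eta_j$-minimizer. All of these cells except the two outer ones lie between two such points. Lemma 3.2 ii) gives, for every $r>0$,

$$(4.1)\qquad n_j\le2+\frac{2\Delta(p,r)}{w_j}+\frac{2\kappa(p)w_j}{r}.$$

Let $p\ne0,-1$ and put $H=\sqrt{\Lambda/\delta}$. If $w_j>H/4$, then $n_j\le w_0/w_j\le8\Lambda/H\le8H$. If $w_j\le H/4$, take $r=\kappa(p)w_j/H$ in (4.1). This gives $n_j\le2+2H+R_j(p)$, where $R_j(p)=2\Delta(p,r)/w_j$. By Lemma 3.3,

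$$\int R_j\,d\mu\le40\Lambda/H=40\,\delta H .$$

By Markov's inequality, the sum of the $R_j$ is at most $40KH$ outside a set of measure at most $\delta$. Outside that set, $T(p)=1+2\sum_{j<K}n_j\le1+K(4+96H)$. ♦

Up to the factor $K$, this is the square root of the sharp bound on the number of local minima given by Theorem 2.1.

We now turn to bit complexity. For rational data, Cramer's rule applied to the Kuhn-Tucker systems shows that the endpoints of the segments, and the coefficients of $x(\xi)$ on them, are rationals of polynomial length. Hence $\Lambda$ and $\ln(1/\Lambda)$ are polynomially bounded, and a polynomially bounded depth $K$ can be computed in advance.

We use two published results. The first is that convex quadratic programs are solvable exactly in polynomial time [11]. The second is the following special case of the theorem of Baker and Wüstholz [1]. Let $\alpha_1,\alpha_2$ be positive real numbers in a number field of degree at most $4$, with logarithmic heights at most $H$, where $H\ge1$. Let $b_1,b_2$ be integers of absolute value at most $B$, where $B\ge3$. Then $b_1\ln\alpha_1+b_2\ln\alpha_2$ is zero or has absolute value at least $\exp(-CH^2\ln B)$, for an absolute constant $C$.

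**Lemma 4.1** Let the instance, the exponent $p$ and the endpoints of an interval $I$ be rational. The following can be computed in time polynomial in $|p|$ and in the length of the data:

i) a minimum point of $z_p$ on $I$, if $I$ is short;

ii) a minimum point of $V/t$ on $I$, for a rational affine function $t>0$;

iii) a rational or infinite $\eta$-estimate, if $I$ has width at most $w$ and $\eta\ge\kappa(p)w^2/4$ is a positive rational.

The points in i) and ii) are algebraic of degree at most two.

*Proof* i) A breakpoint inside $I$ is a rational of polynomial length, so its distance from the endpoints has a computable lower bound of polynomial length. Solving two level problems at each end of $I$ thus gives both affine formulas for $x(\xi)$, and hence the breakpoint.

There are at most seven candidate levels, each of degree at most two and of polynomial length. For $p=b_2/b_1$, comparing two values of $z_p$ with the same nonzero sign amounts to finding the sign of

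$$b_1\ln\frac{V(\xi)}{V(\xi')}+b_2\ln\frac{\xi}{\xi'} .$$

By [1], polynomially many digits suffice.

ii) The function $V/t$ is strictly quasiconvex. Binary search on a fine uniform grid, comparing the values at adjacent points, confines its minimum point to a short interval. We conclude as in i), with the roots of $V't-Vt'$ as candidates. Only numbers of degree at most two have to be compared.

iii) In Lemma 3.1, replace the two endpoint values of $t$ by rationals within a factor $e^{\pm\eta/8}$. The oscillation of $\psi$ is then at most $3\eta/4$. Apply ii), and round the value of $F_p$ upwards by at most $\eta/4$. ♦

**Theorem 4.2** Consider a rational instance and an interval $J=[p_0,p_0+\sigma]$ with rational endpoints and $0<\sigma\le1$. Let $L$ be the total binary length of these data. The following properties hold:

i) if $p=p_0+\sigma i2^{-K}$, with $i$ uniform in $\{0,\dots,2^K-1\}$, an exact global minimum point of (1) is found in expected time $\sigma^{-1/2}\,\mathrm{poly}(L,|p_0|)$;

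ii) a deterministic algorithm finds, within the same time bound, a rational $p\in J$ of polynomial length and an exact global minimum point of (1) for that $p$.

*Proof* Let $\bar\kappa=(|p_0|+2)^2$, which bounds $\kappa$ on $J$, and take a rational $w_0\in[1.2\Lambda,1.6\Lambda]$.

i) Use as inner grid points the numbers $\xi_{min}\exp(j\Lambda2^{-K})$, rounded to rationals with logarithmic error at most $\Lambda2^{-K}/10$ and computed only when needed. By Lemma 4.1 each active cell takes polynomial time. The exponents $0$ and $-1$ are handled directly by part ii) of that lemma.

Lemma 3.2 iii) gives $\mathbb E\Delta(p,r)\le\Lambda(2r/\sigma+2^{-K})$. With $r=w_j\sqrt{\bar\kappa\sigma/\Lambda}$, inequality (4.1) yields

$$\mathbb E\,n_j\le4+6\sqrt{\bar\kappa\Lambda/\sigma},$$

and it remains to sum over $j$.

ii) We construct nested intervals of exponents $J_i$ and intervals of levels $S_i$, such that $S_i$ contains all the optimal levels for all $p\in J_i$. The length of $J_i$ is $\sigma_i$ and the width of $S_i$ is at most $\lambda_i$, where

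$$\sigma_i=\sigma\Bigl(\frac{1-1/K}{2}\Bigr)^i,\qquad \lambda_i=w_0\Bigl(\frac{1+1/K}{2}\Bigr)^i .$$

Start from $J_0=J$ and $S_0=S$. At step $i$, let $p$ be the midpoint of $J_i$ and put

$$r=\frac{\sigma_i}{2K},\qquad \eta=\frac{r\lambda_i}{4K},\qquad w=\min\Bigl\{\frac{\lambda_i}{4K},\sqrt{\eta/\bar\kappa}\Bigr\}.$$

Cut $S_i$ into $O(\lambda_i/w)$ rational intervals of width at most $w$, and select one, $I$, with the least $\eta$-estimate. Since $S_i$ contains an optimal level, $I$ contains an $\eta$-minimizer $\hat s$ of $F_p$.

Removing $(p-r,p+r)$ from $J_i$ leaves two intervals of length $\sigma_{i+1}$. By Lemma 3.2 i), for the exponents $p'$ in one of them all minimum points of $F_{p'}$ are at most $\hat s+\eta/r$. For those in the other they are at least $\hat s-\eta/r$.

Replacing $\hat s$ by the right and the left endpoint of $I$, respectively, we obtain two subintervals of $S_i$. Their total width is at most $\lambda_i+w+2\eta/r\le\lambda_i(1+\frac3{4K})$. One of them therefore has width at most $\lambda_{i+1}-\lambda_i/(8K)$. This margin allows us to select one and round it outwards to an interval $S_{i+1}$ of width at most $\lambda_{i+1}$, with endpoints of polynomial length. Let $J_{i+1}$ be the corresponding interval of exponents.

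Since $(1+1/K)^{K+2}\le4$ for $K\ge4$, the interval $S_{K+2}$ is short. Lemma 4.1 i) then solves (1) for the midpoint of $J_{K+2}$. Throughout the process $\lambda_i/\sigma_i=O(\Lambda/\sigma)$, so each step uses $O(K+K\sqrt{\bar\kappa\Lambda/\sigma})$ estimates. ♦

## 5. Lower bounds

We first count the constraints which are needed merely to certify the optimal value.

**Theorem 5.1** Let $p_0\ne0,-1$. There are $c_0,\sigma_0>0$, depending only on $p_0$, with the following property. For all $0<\sigma\le\sigma_0$ and all integers $M\ge1/\sigma$ there is an instance with $n=2$, $\Lambda=2$ and depth $K=\log_2M+O(1)$, defined by two bounds on the level and $M+1$ further constraints. For every $p$ with $|p-p_0|\le\sigma/2$, retaining fewer than $c_0K\sigma^{-1/2}$ of the further constraints strictly lowers the optimal value.

*Proof* The letters $c$ and $C$ denote positive constants which depend only on $p_0$ and may change from line to line. Let $\varepsilon$ be the sign of $p_0(p_0+1)$. For $\xi\in[1/e,e]$ put

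$$Y(\xi)=\varepsilon\,\xi^{-p_0}\exp\bigl(\varepsilon\sigma(\ln\xi)^2/2\bigr).$$

For small $\sigma_0$ we have $c\le Y''\le C$ and $|Y|,|Y'|\le C$. Take $\ell=\xi\in[1/e,e]$ and $h=y+(\xi^2+y^2)/M^2$. Require $(\xi,y)$ to lie above the tangents to $Y$ at $M+1$ equally spaced points, including $1/e$ and $e$.

Since $M$ is large, $h$ increases with $y$ on $X$, so the segments correspond to the lower edges of $X$. By the bounds on $Y''$, each has width at least $c/M$. This gives the stated depth.

Let $\ln\xi^*=-\varepsilon(p-p_0)/\sigma\in[-\frac12,\frac12]$. Then

$$Y(\xi)\xi^p=\varepsilon\exp\Bigl(\frac{\varepsilon\sigma}2\bigl[(\ln\xi-\ln\xi^*)^2-(\ln\xi^*)^2\bigr]\Bigr).$$

This function lies between its value $z^*$ at $\xi^*$ and $z^*+C\sigma(\xi-\xi^*)^2$. On $X$ we have $h\ge y\ge Y(\xi)-C/M^2$, so the optimal value is at least $z^*-C/M^2$.

Suppose that no retained tangent touches $Y$ in $(\xi-r,\xi+r)$, where $r\le1$. Then $(\xi,Y(\xi)-cr^2)$ satisfies the retained constraints, and its objective value is at most

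$$z^*+C\sigma(\xi-\xi^*)^2+C/M^2-cr^2 .$$

Take $\xi=\xi^*+u$ with $(M\sqrt\sigma)^{-1}\le u\le1$, which is a level since $\sqrt e+1<e$. Take $r=C_1\sqrt\sigma\,u$ with a large constant $C_1$, and reduce $\sigma_0$ so that $C_1\sqrt{\sigma_0}\le1/2$. Since $M^{-2}\le\sigma u^2$, the value above is less than the optimal value of the full problem.

To preserve the optimal value, one must therefore retain a point of tangency in each interval

$$\bigl(\xi^*+u(1-C_1\sqrt\sigma),\ \xi^*+u(1+C_1\sqrt\sigma)\bigr).$$

Letting $u$ run through a geometric progression gives at least $c\,\sigma^{-1/2}\ln(M\sqrt\sigma)$ disjoint intervals of this form. Finally $M\sqrt\sigma\ge\sqrt M$. ♦

**Remark 5.1** Consider a deterministic method which learns the constraints only through subproblems. Suppose that each answer reveals a bounded number of constraints, and would be unchanged if any of the others were deleted. On the planar instances above this covers level problems, the problems of Lemma 3.1, and the computation of a segment as in [4].

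The method cannot distinguish the instance from the one formed by the level bounds and the revealed constraints. If it is correct on both, it must solve $\Omega(K\sigma^{-1/2})$ subproblems for every exponent in an interval of $\mu$-measure $\Theta(\sigma)$. Hence, for such methods, Theorem 4.1 is optimal up to a constant factor when $\Lambda=2$, $\delta$ is small and $K\ge\log_2(1/\delta)+O(1)$.

For arbitrary algorithms we use SETH [9]. It states that for every $\gamma>0$ there is a clause length for which satisfiability of formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. Its randomized version says the same for algorithms with bounded error.

The idea of encoding discrete choices as contact points with a parabola comes from [12,14]. The system in Step 2 below is a linear relaxation of the approximation of the square in [15], in the spirit of [3].

**Theorem 5.2** Fix a rational $p_0\ne0,-1$ and $0<\gamma\le1/2$. Under SETH, no algorithm performs the task of Theorem 4.2 ii) in time $\sigma^{-1/2+\gamma}\mathrm{poly}(L)$, even when $X$ is a polytope. Under randomized SETH the same holds for the expected time in Theorem 4.2 i).

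*Proof* Consider a formula in conjunctive normal form with $\nu$ variables, where $\nu$ is large.

*Step 1: the formula.* Put $l=\lceil\log_2\nu\rceil$, $B=2^l$ and $k=\lceil\nu/l\rceil$. Let

$$G=(4B)^{-2k}=4^{-\nu-o(\nu)} .$$

Split the variables into $k$ blocks of size $l$, adding dummy variables if necessary. Identify the assignments of a block with the integers $a\in\{0,\dots,B-1\}$. Put $u_{k+1}=y_{k+1}=0$, and for $i=1,\dots,k$ impose

$$0\le\pi_{ia}\le\lambda_{ia},\qquad \sum_a\lambda_{ia}=1,\qquad \sum_a\pi_{ia}=u_{i+1},$$

$$Bu_i=\sum_aa\lambda_{ia}+\frac{u_{i+1}}4,\qquad B^2y_i=\sum_a\Bigl(a^2\lambda_{ia}+\frac{a\pi_{ia}}2\Bigr)+\frac{y_{i+1}}{16}.$$

For each clause require $\sum\lambda_{ia}\ge1$, the sum being over the pairs $(i,a)$ such that assignment $a$ of block $i$ satisfies the clause. All the variables lie in $[0,1]$. A satisfying assignment gives a feasible point with $\lambda_{ia}\in\{0,1\}$, $\pi_{ia}=\lambda_{ia}u_{i+1}$ and $y_1=u_1^2$.

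At an arbitrary feasible point, let the random pair $(Z_i,U_i)$ take the value $(a,\pi_{ia}/\lambda_{ia})$ with probability $\lambda_{ia}$. Then

$$B^2(y_i-u_i^2)=\operatorname{Var}Z_i+\tfrac12\operatorname{Cov}(Z_i,U_i)+\tfrac1{16}(y_{i+1}-u_{i+1}^2).$$

Let $(Z_i',U_i')$ be an independent copy. Since $Z_i$ is an integer and $U_i\in[0,1]$,

$$|\operatorname{Cov}(Z_i,U_i)|=\tfrac12\bigl|\mathbb E(Z_i-Z_i')(U_i-U_i')\bigr|\le\tfrac12\mathbb E(Z_i-Z_i')^2=\operatorname{Var}Z_i .$$

By induction, $y_1-u_1^2\ge8G\sum_i\operatorname{Var}Z_i$. Moreover

$$\operatorname{Var}Z_i\ge\tfrac12\Pr(Z_i\ne Z_i')\ge\tfrac12\bigl(1-\max_a\lambda_{ia}\bigr).$$

If the formula is unsatisfiable, the most probable assignments of the blocks violate some clause. The constraint of that clause gives $\sum_i(1-\max_a\lambda_{ia})\ge1$. With $u=u_1/2\in[0,\frac12]$ we then have $y_1/4\ge u^2+G$ at every feasible point.

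*Step 2: the powers of $u$.* Put $D=4k(l+2)$, so that $2^{-D}=G^2$. For $0\le\alpha\le\beta\le1$ consider the linear system

$$g_0=\alpha,\qquad 0\le g_i\le2\min\{g_{i-1},\beta-g_{i-1}\}\quad(1\le i\le D),\qquad \omega=\alpha-\sum_{i=1}^D4^{-i}g_i .$$

Every solution has $\alpha^2/\beta\le\omega\le\alpha$, where $0/0=0$, and some solution has $\omega\le\alpha^2/\beta+4^{-D}$. To see this, assume $\beta=1$ by homogeneity. Then

$$g_{i-1}(1-g_{i-1})\ge\tfrac14g_i+\tfrac14g_i(1-g_i),$$

with equality when $g_i$ is maximal. Iteration gives $\omega\ge\alpha^2+4^{-D}g_D(1-g_D)$, with equality when all the $g_i$ are maximal.

Put $v_0=1$ and $v_1=u$. For $j=2,\dots,D$ add a copy of the system with $(\alpha,\beta,\omega)=(v_{\lceil j/2\rceil},v_{j\bmod2},v_j)$. By induction, $u^j\le v_j\le u$ for $j\ge1$. The map $\alpha\mapsto\alpha^2/\beta$ is $2$-Lipschitz on $[0,\beta]$, so the maximal choices give $v_j-u^j\le(2^j-1)4^{-D}\le G^2$.

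*Step 3: the objective.* Suppose first that $p_0>-1$, and let $\varepsilon$ be the sign of $p_0$. Then

$$\varepsilon(1-u)^{-p_0}=\varepsilon+\sum_{j\ge1}c_ju^j,\qquad c_j=\frac{|p_0|(p_0+1)\cdots(p_0+j-1)}{j!}.$$

The $c_j$ are positive and polynomially bounded in $j$. Add the variables

$$\xi=1-u,\qquad y=\varepsilon+c_1u+c_2\frac{y_1}4+\sum_{j=3}^Dc_jv_j ,$$

and put $\sigma=G\,2^{-\lceil\sqrt\nu\rceil}$. The tail of the series and the errors of Step 2 contribute at most $\mathrm{poly}(\nu)G^2=o(G)$. Also $\xi\in[\frac12,1]$ and $|y|\le\mathrm{poly}(\nu)$, so $|y\xi^p-y\xi^{p_0}|=o(G)$ whenever $|p-p_0|\le\sigma$.

Hence there is a constant $c>0$, depending only on $p_0$, such that for all these $p$

$$(5.1)\qquad \min y\xi^p\ \begin{cases}\le\varepsilon+o(G)&\text{if the formula is satisfiable,}\\ \ge\varepsilon+cG&\text{otherwise.}\end{cases}$$

If $p_0<-1$, build the polytope for the exponent $-1-p_0>0$. Then apply the Charnes-Cooper transformation, which replaces $\xi$ by $\xi'=1/\xi$ and divides every other variable by $\xi$. The image is a polytope with a description of polynomial length, and $y'\xi'^{\,p}=y\xi^{-1-p}$. So (5.1) holds in the new variables.

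In both cases let $x$ be the vector of all the variables, and take $\ell=\xi$ and $h=y+G^2\|x\|^2$. This function is strictly convex. Since $\|x\|^2\le\mathrm{poly}(\nu)$, the optimal value of (1) satisfies (5.1) with a smaller $c$.

*Step 4: conclusion.* The instance is built in polynomial time, and $\sigma^{-1}=4^{\nu+o(\nu)}$. If the polytope is empty, the formula is unsatisfiable. If it has a single level, one convex quadratic program decides the formula. Otherwise the instance satisfies our standing assumptions, and a global minimum point for any $p\in[p_0,p_0+\sigma]$ decides the formula through (5.1).

An algorithm as in the statement would therefore decide satisfiability, for every clause length, in time $2^{(1-2\gamma)\nu+o(\nu)}$ times a polynomial in the length of the formula. This contradicts SETH. In the random case, stopping after three times the bound on the expected time gives an algorithm with bounded error. ♦

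The reduction is polynomial, so it also shows that (1) is NP-hard at the prescribed exponent $p_0$. Unless P = NP, the freedom to move the exponent in Theorem 4.2 ii) is therefore necessary, and the factor $\sigma^{-1/2}$ cannot be replaced by a polynomial in $\ln(1/\sigma)$.
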